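# The integrality gap and the approximability of the kidney exchange problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kidney exchange program selects a maximum-weight set of disjoint cycles, each of length at most k, in a compatibility graph on n patient–donor pairs. The usual benchmark for integer programming models of this problem is the linear relaxation of the cycle formulation.

We prove that the worst-case gap of this relaxation is Θ(min{k, n/k}) for all n and k, and we give a polynomial-time rounding that attains this factor. We then show that no polynomial-time algorithm or bound improves on it by more than a constant in two ranges: for every fixed k, unless NP ⊆ BPP, and for k ≥ n^{1/2+ε}, unless P = NP. Both hardness results use patient weights in {0,1}. For fixed k, the weighted problem is therefore as hard to approximate as general k-set packing, up to a constant factor.

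*Keywords:* Kidney exchange, integer programming, integrality gap, hardness of approximation.

## 1. Introduction

In a kidney exchange program, patients with willing but incompatible donors trade donors along cycles. The operations of a cycle must be coordinated, so programs bound the cycle length by a number k. Choosing the best set of cycles is the *Kidney Exchange Problem* (KEP). It is a matching problem for k = 2 and an assignment problem when k equals the number n of pairs.

Constantino, Klimentova, Viana and Rais [1] gave the first models of size polynomial in both n and k. They compared models by the bounds of their linear relaxations, and found the cycle formulation to be the strongest. They also observed that the gaps of their models fall as k grows, which they attributed to the problem approaching the uncapacitated one.

A dominance relation does not say how far the best bound is from the optimum. It also leaves open whether some future model could be much stronger. This paper answers the first question for every k, and the second for small and for large k.

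- The worst-case ratio between the cycle bound and the optimum lies between min{k, n/k}/32 and min{k, 12n/k}. Up to constants, it rises until k = √n and then falls. The upper bound is achieved by a polynomial-time algorithm.
- There is an absolute constant c > 0 such that, for every fixed k, the optimum cannot be estimated within a factor ck in polynomial time, unless NP ⊆ BPP.
- For k ≥ n^{1/2+ε}, it cannot be estimated within any factor below ⌊n/k⌋ in polynomial time, unless P = NP.

The last two statements use patient weights in {0,1}. They apply to every relaxation that can be built and solved in polynomial time, whatever its variables and cuts. The second is the main result.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 determines the gap. Section 5 builds the graph on which the main result rests, Section 6 proves the hardness results, and Section 7 concludes.

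## 2. Literature review

### 2.1. Formulations and algorithms

The cycle formulation comes from [2, 3]. Dickerson et al. [4] refined the extended edge formulation of [1] into a compact model with the same bound as the cycle formulation.

The KEP is a special case of weighted k-set packing. Hence its gap is at most k − 1 + 1/k [5], and for fixed k it has approximation algorithms with ratios linear in k [6, 7]. Treating short and long cycles separately gives a ratio O(√n), as in directed cycle packing [8]. We know of no earlier guarantee of order n/k.

### 2.2. Hardness of approximation

The KEP is APX-hard [6], and explicit hardness factors close to 1 are given in [9]. For k-set packing, Hazan, Safra and Schwartz [10] proved a factor Ω(k/log k). Lee, Svensson and Thiery [11] obtained the optimal order Ω(k), assuming NP ⊄ BPP.

These bounds do not transfer directly to the KEP. When sets are drawn as cycles, pieces of different cycles combine into new cycles that may avoid the intended conflicts. Guruswami and Lee [12] overcame this for packing copies of a 2-connected graph on k vertices, such as a cycle, and obtained a factor k/polylog k. For growing k, a factor n^{1/2−ε} is known when the number of cycles is maximized [13].

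We use several known ideas. The crossing pattern of Section 4.3 follows [14], and its combination with the two-paths problem follows [15]. Testing agreement by intersections of lines over a finite field is taken from [11]. Forcing unique paths by directions in convex position follows [16]. Random sparsification with a union bound over assignments is used as in [11, 17].

The new ingredients are Lemma 1, which closes a long path into short cycles, and Lemma 3. The latter realizes the agreement test by unique shortest paths with only a constant overhead in length.

## 3. Problem definition and formulation

Let G = (V, A) be a loopless digraph with n vertices and rational arc weights w_ij ≥ 0, and let 2 ≤ k ≤ n. Paths and cycles are directed and simple. A cycle is *feasible* if it has at most k arcs. An *exchange* is a set of vertex-disjoint feasible cycles, and OPT is the largest weight of an exchange. We speak of *patient weights* if w_ij depends only on j. Altruistic donors are not considered.

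Let 𝒞(k) be the set of feasible cycles and let w_c be the weight of cycle c. The relaxation of the cycle formulation is

$$\text{LP}=\max\Big\{\sum_{c\in\mathcal C(k)} w_c z_c \;:\; \sum_{c\ni i} z_c\le 1\ \ \forall i\in V,\quad z\ge 0\Big\}. \tag{1}$$

An optimal solution of polynomial support can be found in polynomial time, even when k is part of the input. Indeed, dynamic programming finds a closed walk with at most k arcs and positive reduced weight if one exists. Such a walk contains a feasible cycle of positive reduced weight, so the dual can be separated. See also [4].

An algorithm *estimates OPT within ρ* if it returns a number U with OPT ≤ U ≤ ρ·OPT. A randomized algorithm must do so with probability at least 9/10. Both a ρ-approximation algorithm and a relaxation with gap at most ρ give such an estimate.

## 4. The gap of the linear relaxation

### 4.1. Closing a path

**Lemma 1.** *Let P be a path with b arcs, each of which lies on a cycle with at most g arcs. One can find in polynomial time vertex-disjoint cycles, each with at most b + 2g arcs, of total weight at least w(P)/3.*

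**Proof.** Write P = (v_0, …, v_b). An *ear* is a path from some v_j to some v_i with i < j and with no inner vertex on P. Its *span* is the subpath (v_i, …, v_j). An ear and its span form a cycle.

Every arc (v_i, v_{i+1}) is in the span of an ear with fewer than g arcs. To see this, follow a short cycle through the arc from v_{i+1} back to v_i. At some point two successive visits to P go from an index above i to an index at most i. Fix one such ear for every arc, and call these ears *available*.

Two ears *meet* if they are equal or share an inner vertex. Their *hull* is the smallest subpath of P containing both spans. If two ears meet, their union contains an ear whose span is the hull. For nested spans, take the ear with the larger span. Otherwise follow the ear that starts later on P until it first reaches an inner vertex of the other, and then follow the other.

Repeat the following steps while some ear is available.

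1. Choose available ears E, E′ that meet and whose hull I has maximum weight. Break ties in favour of a longer hull.
2. Output the cycle formed by I and an ear in E ∪ E′.
3. Delete every available ear that meets E or E′, or whose span shares a vertex with I.

Each output cycle has at most b + 2g arcs and weight at least w(I).

Consider ears F, F′ chosen in a later round. They share no inner vertex with E or E′, and their spans avoid I. Their hull could therefore touch I only by strictly containing it, which contradicts the choice of I. So the output cycles are disjoint.

The span of an ear deleted in step 3 lies in a subpath that touches I and has weight at most w(I). This subpath is either the span itself or its hull with E or E′. All these subpaths are covered by I, the one reaching furthest left, and the one reaching furthest right. The round thus accounts for arcs of P of total weight at most 3w(I). Every arc is accounted for in some round. □

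### 4.2. Rounding

**Theorem 1.** *For all n, k and nonnegative weights, one can find in polynomial time an exchange of weight at least LP / min{k, 12n/k}.*

**Proof.** Let z be optimal in (1). For the factor k, repeatedly take a heaviest cycle in the support of z and delete all cycles that intersect it. The cycles deleted in one step have total z-value at most k, and none is heavier than the chosen one.

For the other factor, write LP = W_L + W_S, where W_L is the contribution of the cycles with more than k/4 arcs. Since Σ_c |c| z_c ≤ n, these cycles have total z-value at most 4n/k. The heaviest of them is an exchange of weight at least kW_L/(4n).

Let A′ be the set of arcs that lie on a cycle with at most k/4 arcs. The rest of z gives a circulation on A′ of weight W_S, with at most one unit through each vertex. The polytope of these circulations is integral. So we can find disjoint cycles in A′, of unrestricted length, with total weight at least W_S. The feasible ones form an exchange, of weight W_1 say. Let W_2 be the weight of the others.

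If W_2 > 0, then A′ is nonempty and k ≥ 8. Put b = ⌊k/2⌋ ≥ 7k/16. The infeasible cycles contain at most n subpaths with b arcs, and each of their arcs lies in b of these. Some such subpath therefore has weight at least bW_2/n. Lemma 1 with g = k/4 turns it into an exchange of weight at least

$$\frac{bW_2}{3n}\ \ge\ \frac{kW_2}{7n}.$$

If W is the largest of the three weights obtained, then

$$\text{LP}\le W_L+W_1+W_2\le\Big(\frac{4n}{k}+1+\frac{7n}{k}\Big)W\le\frac{12n}{k}\,W. \qquad\square$$

**Remark 1.** For unit weights, the gap of the reduced extended edge formulation of [1] is also at most 12n/k. Its solutions are circulations on arcs that lie on feasible cycles, with at most one unit through each vertex. If all these arcs belong to A′, the proof above applies. Otherwise OPT > k/4, while the bound is at most n. This is a worst-case counterpart of the trend observed in [1].

### 4.3. Pools with a large gap

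Let D be a digraph with s vertices and terminals s_1, s_2, t_1, t_2. Let B ≥ 2 satisfy B(s+1) ≤ k/2. We build a pool G(D, B).

Draw B horizontal wires. Fix a sequence of B(B−1)/2 swaps of adjacent wires that reverses their order. Replace each swap by a copy of D, called a *box*. The boxes cut the wires into pieces, and each piece becomes one vertex.

At each box, add arcs from the upper incoming piece to s_1 and from the lower incoming piece to s_2. Add arcs from t_1 to the lower outgoing piece and from t_2 to the upper outgoing piece. Finally, for each y, join the last piece of wire B+1−y to the first piece of wire y by a *return path* through ⌊k/2⌋+1 new vertices.

*Line y* starts on wire y, changes wire at every box it reaches, and closes through its return path. It passes through B pieces and B−1 boxes.

**Lemma 2.** *G(D, B) has at most Bk vertices, and every feasible cycle lies in a box or contains exactly one return path. If D has vertex-disjoint paths from s_1 to t_1 and from s_2 to t_2, some exchange contains all B return paths. Otherwise every exchange contains at most one.*

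**Proof.** A line together with its boxes has at most k/2 + 1 + B + (B−1)s ≤ k vertices. This gives the vertex count. A cycle that is not inside a box must use a return path, and two return paths have more than k vertices.

If D has the two paths, routing every line along them gives B disjoint feasible cycles.

Conversely, take two disjoint feasible cycles that contain return paths. Between swaps they occupy different wires, and their order at the right end is opposite to their order at the left end. So at some box the upper one moves down and the lower one moves up. Inside that box they form the two required paths. □

**Theorem 2.** *For all 2 ≤ k ≤ n there is a pool with n pairs and unit weights such that OPT > 0 and LP ≥ OPT · min{k, n/k}/32.*

**Proof.** We may assume min{k, n/k} > 32, as otherwise a 2-cycle suffices. Let D be a single vertex serving as all four terminals, and put B = ⌊min{k/4, n/k}⌋. Pad G(D, B) with isolated vertices.

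By Lemma 2 an exchange has at most one cycle, so OPT ≤ k. Each line is a feasible cycle with more than k/2 vertices, and each vertex is on at most two lines. Giving every line the value 1/2 shows that LP ≥ Bk/4. Finally, B/4 ≥ min{k, n/k}/32. □

## 5. A new agreement gadget

We need a graph through which d paths can pass if they agree on one of R colours, while paths that disagree collide. The paths must have length O(d), with a constant independent of R. They must also have no alternative routes of the same or smaller length.

**Lemma 3.** *Let R ≥ 5 be prime and d = 2R⁶(R−1)³. There is a digraph H, constructible in time polynomial in R, with d* lanes *divided into R* bundles *of equal size. For each lane e and colour a ∈ {0, …, R−1}, it has a source in(e,a), a sink out(e,a), and a path P(e,a) from the first to the second with 4d+1 arcs. These satisfy:*

1. *For each colour a, the d paths P(e,a) are vertex-disjoint.*
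2. *If e and e′ lie in different bundles and a ≠ a′, then P(e,a) and P(e′,a′) intersect.*
3. *If Q is a path from in(e,a) to out(e,a′) with at most 4d+1 arcs, then a = a′ and Q = P(e,a).*

### 5.1. Construction

Put

$$T=R(R-1),\qquad \Gamma=\mathbb Z_{2TR}\times\mathbb Z_{2TR^2},\qquad \lambda=|\Gamma|,\qquad u_a=(a,a^2).$$

A lane is a triple e = (y, β, x), where y ∈ {1, …, R} is its bundle, β ∈ {0, …, (R−3)/2} and x ∈ Γ. The number of lanes is Tλ/2 = d.

For each pair of bundles y < z there is a *block* (y,z). A block consists of R² *cells* (τ,p), with τ ∈ {0, …, R−1} and p ∈ ℤ_R. Each cell is a separate λ × λ grid, with rows directed rightwards and columns directed downwards. Its rows are labelled bijectively by Γ, and so are its columns. A *track* is a row or a column of a cell.

For e = (y, β, x), the path P(e,a) traverses T whole tracks, as follows.

- It first visits the blocks (y,y+1), …, (y,R). In each it takes a row of the cell (τ, aτ+2β), for τ = 0, 1, …, R−1 in this order.
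- It then visits the blocks (1,y), …, (y−1,y). In each it takes a column of the cell (τ, aτ+2β+1), for τ = R−1, …, 1, 0 in this order.
- Its i-th track, for i = 1, …, T, is the one with label x + (T+i)u_a.

Thus the two bundles of a block run through it in opposite directions.

We add a *link* from the last vertex of each track of P(e,a) to the first vertex of the next. We also add links from a new vertex in(e,a) to the start of the first track, and from the end of the last track to a new vertex out(e,a).

The link that comes after all the rows and before all the columns is *long*: it is a path through Tλ new vertices. For y = R it is the link leaving in(e,a), and for y = 1 it is the link entering out(e,a). Every other link is a single arc. Hence P(e,a) has 2Tλ+1 = 4d+1 arcs.

### 5.2. Proof of Lemma 3

*Property 1.* Two lanes of one bundle visit the same blocks and the same values of τ at the same steps. With a common colour, they use different cells if their values of β differ. Otherwise their values of x differ, and they use different parallel tracks.

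Lanes of bundles y < z have only the block (y,z) in common. There they use the cells (τ, aτ+2β) and (τ, aτ+2β′+1). These cells differ, because 2β and 2β′+1 are distinct elements of {0, …, R−2}.

*Property 2.* For a ≠ a′, the equation aτ+2β = a′τ+2β′+1 has a solution modulo R. In the corresponding cell of the common block, one path takes a whole row and the other a whole column.

*Property 3.* Let e = (y, β, x). We determine in turn the blocks, the tracks and the colours used by Q.

*(a) Q contains exactly one long link, and it belongs to bundle y.* Two long links have 2Tλ+2 arcs, so Q contains at most one. If y = R or y = 1, the first or the last link of Q is a long link of bundle y.

Suppose 1 < y < R. Then Q starts in block (y,y+1) and ends in block (y−1,y). Apart from long links, no move decreases either index of the block. So Q contains a long link, of some bundle y′. This link is not incident with a source or a sink, so it runs from block (y′,R) to block (1,y′). The first index before the link gives y ≤ y′, and the second index after it gives y′ ≤ y.

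By the same monotonicity, in all cases the first index equals y throughout the part of Q before the long link. The second index equals y throughout the part after it.

*(b) Q consists of T whole tracks joined by links.* Call the arcs of rows and the links between two rows *row arcs*, and define *column arcs* likewise. Suppose y < R. To a vertex in block (y,z), in cell (τ,p) and in the j-th column from the left, assign the potential

$$\varphi=\big((z-y-1)R+\tau\big)\lambda+j .$$

Among the blocks with first index y, every row arc raises φ by exactly 1. No column arc raises it: an arc inside a column preserves φ, and a link between columns decreases τ.

Before its long link, Q goes from φ = 1 to φ = (R−y)Rλ. It therefore visits at least (R−y)Rλ grid vertices there, with equality only if it uses row arcs alone.

For y > 1, the same argument applies after the long link. Use the potential ((z−1)R + R−1−τ)λ + j for a vertex in block (z,y), in cell (τ,p) and in the j-th row from the top. That part visits at least (y−1)Rλ grid vertices, with equality only if it uses column arcs alone.

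The two bounds sum to Tλ, and the long link has Tλ inner vertices. Since Q has at most 2Tλ inner vertices, both bounds are tight. This proves (b).

*(c) All links of Q have colour a.* The link between the i-th and the (i+1)-th track of Q was created by a path of some colour a_i, so it adds u_{a_i} to the label. The first track has label x + (T+1)u_a, and the last has label x + 2Tu_{a′}. Therefore

$$(T+1)u_a+\sum_{i=1}^{T-1}u_{a_i}=2T\,u_{a'}\quad\text{in }\Gamma. \tag{2}$$

On both sides the coordinates are nonnegative and smaller than the moduli, so (2) holds in ℤ². Consider the list of 2T numbers formed by T+1 copies of a and by a_1, …, a_{T−1}. By (2) its mean is a′ and its mean square is a′². Its variance is zero, so all its entries equal a′.

Thus a = a′, and every link of Q belongs to a path of colour a. These paths are disjoint by Property 1. Since Q starts along P(e,a), it follows P(e,a) to the end. □

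## 6. Limits for all polynomial-time bounds

### 6.1. Small values of k

A *constraint system* consists of left variables, right variables and a multiset E of constraints. Each constraint names one left variable, one right variable and a set of allowed pairs of values. We use the following consequence of the PCP theorem [18] and the parallel repetition theorem [19].

**Fact.** *There is a constant γ ∈ (0,1] with the following property. For every sufficiently large R, a 3-CNF formula of size m can be transformed in time m^{O(log R)} into a constraint system with values in {0, …, R−1}. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise every assignment satisfies at most a fraction R^{−γ} of them.*

**Theorem 3.** *There is an absolute constant c > 0 such that the following hold, even for patient weights in {0,1}.*

*(a) For every fixed k, no randomized polynomial-time algorithm estimates OPT within ck, unless NP ⊆ BPP.*

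*(b) Fix ε > 0, and let k = k(n) ≤ 2^{(log n)^{1−ε}} be computable in time polynomial in n. No such algorithm exists for this k, unless NP has randomized quasi-polynomial-time algorithms.*

**Proof.** We may assume that k exceeds any given absolute constant, because for smaller k we can arrange that ck < 1.

Put t = ⌈11/γ⌉ and K = 2t. These are absolute constants. By Bertrand's postulate there is a prime R with R⁹ ≤ k/(40K) ≤ (2R)⁹. Take H and d from Lemma 3, so that R⁹ ≤ d ≤ 2R⁹. Apply the Fact to the input formula, and put

$$N=16K(2d)^K|E|,\qquad M=\frac{dN}{16K}.$$

*Gadgets and requests.* For each *position* 1, …, K, create N copies of H, called gadgets. At an odd position, each left variable v is represented by deg(v)·N/|E| gadgets. At an even position the same holds for the right variables.

Generate M *requests* independently. Each request makes t independent *tests*. Its i-th test chooses:

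- a uniformly random constraint;
- a uniformly random gadget at position 2i−1 among those representing its left variable;
- a uniformly random gadget at position 2i among those representing its right variable;
- a uniformly random bundle in each of the two gadgets.

At any one position, the gadget of a request is uniform among all N. Given its gadget at another position, it equals any specified gadget with probability at most |E|/N.

*Discarding requests.* Call a request *crowded* if, at some position, at least d/R other requests choose the same gadget and bundle. At one position the expected number of such requests is at most M/(NR) = d/(16KR). By Markov's inequality, a request is crowded with probability at most 1/16.

A *detour* for request r is a nonconstant sequence of requests r = r_0, r_1, …, r_K = r in which r_{i−1} and r_i have the same gadget at position i, for every i.

Take a detour with the fewest changes. Let r = q_0, q_1, …, q_j = r be its successive values, with changes at positions i_1 < … < i_j. Then j ≥ 2, and q_0, …, q_{j−1} are distinct, since a repetition could be replaced by a constant stretch.

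There are at most 2^K choices for the positions, and then at most M^{j−1} for the requests. Expose the requests in order. Each of the first j−1 coincidences of gadgets has probability 1/N, and the last has conditional probability at most |E|/N. Since M/N ≤ d, request r has a detour with probability at most 2^K d^K |E|/N ≤ 1/16.

Discard all requests that are crowded or have a detour. The expected number discarded is at most M/8. So with probability at least 3/4, at least M/2 requests remain.

*The pool.* Give each remaining request its own lane e_i in its chosen gadget and bundle, at every position i. This is possible because none of them is crowded. Give the request a new *return path* with

$$L=k-K(4d+2)-1>k/2$$

arcs. One patient on this path has weight 1, and all other patients have weight 0. Add the following arcs for the request:

- from the end of its return path to in(e_1,a), for all a;
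- from out(e_{2i−1},a) to in(e_{2i},a′), for the pairs (a,a′) allowed by its i-th constraint;
- from out(e_{2i},a) to in(e_{2i+1},a′), for all a, a′ and i < t;
- from out(e_K,a) to the start of its return path, for all a.

A cycle is *proper* for the request if it consists of the return path, paths P(e_1,a_1), …, P(e_K,a_K), and K+1 of these added arcs. A proper cycle has exactly k arcs and weight 1. Its colours satisfy the t constraints of the request.

*Every feasible cycle of positive weight is proper.* Since L > k/2, such a cycle contains exactly one return path, say that of r. It then passes through one gadget at each position, in order.

Let r_i be the request that owns the lane by which the cycle leaves position i, and let r_0 = r. The cycle enters position i by the lane of r_{i−1}, so r_{i−1} and r_i share that gadget. Also r_K = r. As r has no detour, all r_i equal r.

The cycle thus enters and leaves each gadget by the same lane. By Property 3, each passage has at least 4d+1 arcs. The bound k forces equality in every passage, and Property 3 then shows that the cycle is proper.

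*Satisfiable formulas.* Fix an assignment that satisfies all constraints. In each gadget, use as colour the value of the variable it represents. Every remaining request obtains a proper cycle, and these cycles are disjoint by Property 1. Hence OPT ≥ M/2 with probability at least 3/4.

*Unsatisfiable formulas.* A *profile* marks each of the KN gadgets with either a colour or a bundle. There are (2R)^{KN} profiles. A test *passes* under a profile if either of the following holds:

- one of its two gadgets is marked with the bundle that the test chose there;
- both gadgets are marked with colours, and these satisfy its constraint.

A request passes if all its tests do.

Every exchange defines a profile through its proper cycles. If these cycles use at least two bundles of a gadget, then by Property 2 they all have the same colour there, and we mark that colour. Otherwise we mark the one bundle used, or any bundle if none is used. Every request served by the exchange passes under this profile. So OPT is at most the largest number of requests that pass under one profile.

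Fix a profile and a test index. The first way of passing has probability at most 2/R. For the second, choose independently for each variable a random gadget that represents it at the relevant position. Read its colour, or take 0 if it is marked with a bundle. This gives a random assignment, which satisfies a random constraint with probability at most R^{−γ}. The second way of passing has at most this probability. For large R, a request therefore passes with probability at most

$$(3R^{-\gamma})^t\le R^{-10}.$$

The M original requests are independent. The probability that 2KN of them pass under some common profile is thus at most

$$(2R)^{KN}\binom{M}{2KN}R^{-20KN}\le(2R)^{KN}\big(dR^{-10}\big)^{2KN}\le\Big(\frac 8R\Big)^{KN}\le\frac14 .$$

Hence OPT < 2KN with probability at least 3/4.

*Conclusion.* The ratio of the two thresholds is

$$\frac{M/2}{2KN}=\frac{d}{64K^2}\ \ge\ \frac{k}{40\cdot 2^{15}K^3}.$$

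For c small enough, an estimate within ck decides satisfiability with probability at least (3/4)(9/10) > 2/3. The pool has |E|·k^{O(1)} vertices and is built in time m^{O(log k)}. This proves (a).

For (b), put n = 2^{⌈(log m)^{2/ε}⌉} and k = k(n). For large m, the pool has at most m^{O(log k)} ≤ 2^{O((log n)^{1−ε/2})} ≤ n vertices. Pad it to n vertices. The total running time is quasi-polynomial in m. □

### 6.2. Large values of k

**Theorem 4.** *Fix ε ∈ (0, 1/2), and let k = k(n) be computable in time polynomial in n, with n^ε ≤ k ≤ n. Unless P = NP, no deterministic polynomial-time algorithm estimates OPT within a factor smaller than*

$$B=\big\lfloor\min\{n/k,\ k^{1-\varepsilon}\}\big\rfloor,$$

*even for patient weights in {0,1}. If k ≥ n^{1/2+ε}, then B = ⌊n/k⌋.*

**Proof.** Given a digraph D with four distinct terminals, it is NP-complete to decide whether it has vertex-disjoint paths from s_1 to t_1 and from s_2 to t_2 [20].

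Let D have s vertices, and choose n = ⌈(2s+2)^{1/ε²}⌉. Then k^ε ≥ 2s+2, so B(s+1) ≤ k/2. We may assume B ≥ 2, since no algorithm has a factor below 1.

Build G(D, B) and pad it to n vertices. Give weight 1 to one patient on each return path and weight 0 to all others. By Lemma 2, OPT = B if the two paths exist, and OPT ≤ 1 otherwise. An estimate within a factor smaller than B distinguishes these cases.

Finally, k ≥ n^{1/2+ε} implies k^{2−ε} ≥ n, which gives the last assertion. □

**Remark 2.** For k ≥ n^{2/3+ε}, the same pools exclude a factor ⌊n/k⌋/4 with unit weights, unless P = NP. Take n to be a large enough polynomial in s that B²s ≤ k. The boxes then have at most k vertices in total. So OPT > Bk/2 if the two paths exist, and OPT ≤ 2k otherwise.

## 7. Conclusions

The worst-case gap of the cycle formulation is Θ(min{k, n/k}) for every pool size and every bound on the cycle length. Under the stated complexity assumptions, this is also the order of the best polynomial-time approximation factor for the weighted problem, when k is fixed and when k ≥ n^{1/2+ε}. In these ranges, a new model solvable in polynomial time can improve on the worst-case quality of the cycle bound by at most a constant factor.

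Three questions remain. For polynomially large k up to about √n, Theorems 1 and 4 differ by a factor of order k^ε. Theorem 3 does not cover unit weights, because the gadget contains short internal cycles that would then have value. Finally, we have not optimized the constants, and Theorem 3 gives no information for the very small values of k used by most programs.
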